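# EXACTLY INDEPENDENT SIGN PIVOTS FOR COUNTABLE MARKOV CHAINS, WITH APPLICATIONS TO KERNEL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A time-homogeneous Markov chain on a countable space is observed for a fixed number of steps, or up to a monotone stopping rule. At each state we compute a binomial $p$-value as though the number of visits had been fixed, breaking ties with the last visit and an auxiliary uniform variable. We prove that these $p$-values are exactly independent and uniform, for every sample size, initial law and transition law. Hence the classical binomial intervals, and the order statistic bands in qualitative threshold models, keep their simultaneous finite-sample levels. We deduce a Komlós–Major–Tusnády approximation by independent Brownian bridges, one per state, with absolute constants. For first-order nonlinear autoregressions we obtain finite-sample bands under a local minorization condition. If the innovation density is regular and the scale is bounded below, we also obtain a Gaussian representation of the kernel median wherever the drift and scale are smooth and the window holds enough data. No stationarity, mixing, recurrence or moment condition is used.

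# 1 Introduction

Let the observations $(X_i,Y_i)$, $1\le i\le n$, follow the location-scale model

$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i, \tag{1}$$

where the $\varepsilon_i$ are independent and identically distributed (iid) with median zero. To allow for heavy tails, Zhao and Wu (2006) estimated the drift by a kernel median

$$\hat\mu_b(x)\in\operatorname*{argmin}_\theta\sum_{i=1}^nK_b(x-X_i)|Y_i-\theta|,\qquad K_b(u)=K(u/b). \tag{2}$$

If the regressors are independent of the innovations, inference for medians is elementary. The number of negative innovations in a window is binomial given the regressors, and disjoint windows are conditionally independent. In the main time series cases of (1), however,

$$X_{i+1}=Y_i\qquad\text{or}\qquad X_{i+1}=X_i+Y_i. \tag{3}$$

The signs then decide where the process goes, and so how many observations each window receives. A sign test whose sample size depends on the signs can have size arbitrarily close to one.

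The usual remedy is asymptotic. Zhao and Wu (2006) proved Bahadur representations for stationary processes with summable predictive dependence measures, a condition they verified for autoregressions under a global contraction. For stationary, weakly dependent series, Neumann and Kreiss (1998) coupled autoregression with ordinary regression, and Zhao and Wu (2008) and Liu and Wu (2010) constructed simultaneous bands. Persistent regressors were treated by Karlsen and Tjøstheim (2001), Duffy (2017) and Li *et al.* (2017).

For a fixed finite ergodic chain, the asymptotic independence of the rows of the empirical transition matrix is classical (Anderson and Goodman, 1957; Billingsley, 1961). Quantitative Gaussian approximations are given by Merlevède and Rio (2015), Choi and Ciolek (2025) and Wu *et al.* (2026), with bounds that depend on the ergodic behavior of the chain.

Martingale inequalities avoid such conditions (Delattre and Gaïffas, 2011; Hsu *et al.*, 2019). They protect against arbitrary stopping, and must therefore use larger critical values than those for iid data. The exact sign tests of Campbell and Dufour (1995) permit feedback, but use a fixed number of signs. Besag and Mondal (2013) gave exact conditional tests of fit by simulation.

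Here we show that, at the states of a Markov chain, the iid critical values need no correction. Theorem 1 states that suitably randomized binomial $p$-values at the states of any time-homogeneous countable chain are exactly iid uniform. It holds jointly for nested splits of the innovations, and this gives the Brownian bridge approximation of Theorem 2. For real-valued autoregressions, a window is only approximately a single state. We control the difference in Theorem 3 and Proposition 2, under the conditions stated there. Non-Markov regressors, such as the linear processes of Zhao and Wu (2006), are not covered.

The proof of Theorem 1 uses the description of a walk by its last exits, due to van Aardenne-Ehrenfest and de Bruijn (1951). That description also yields the exact law of the transition counts (Whittle, 1955; Dawson and Good, 1957). Friedrich and Levine (2013) used a version of it to simulate growth models without generating the individual steps. Our contribution is to replace the coin tosses at each state by the increments of a binomial quantile, and to deduce that the possible outcomes tile a unit cube. To our knowledge, the resulting independence is new.

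Section 2 defines the pivots and Section 3 states the main results. Section 4 gives confidence bands and shows what cannot be relaxed. Section 5 contains the remaining proofs.

# 2 Sign counts and their pivots

Let $\mathcal S$ be countable, and let $(X_i,U_i)\in\mathcal S\times(0,1]$ be recorded for $1\le i\le\tau$. One may think of $U_i$ as $F_\varepsilon(\varepsilon_i)$, where $F_\varepsilon$ is the distribution function of $\varepsilon_i$.

For each state $x$ fix a nonrandom *splitting tree*. That is, cut $(0,1]$ into two intervals, cut some of these in two, and so on, finitely or infinitely often. A *node* is a pair $v=(x,I)$ such that $I$ is cut in the tree of $x$. Let $I'$ be the left part of $I$ and $p_v=|I'|/|I|\in(0,1)$. Put

$$N_v=\#\{i\le\tau:X_i=x,\ U_i\in I\},\qquad S_v=\#\{i\le\tau:X_i=x,\ U_i\in I'\}.$$

Let $E_v=1$ if the last of these $N_v$ values of $U_i$ lies in $I'$, and $E_v=0$ otherwise. For the root $v=(x,(0,1])$ we use the subscript $x$. The sign test corresponds to a single cut at $1/2$.

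Let $H_{k,p}$ be the binomial$(k,p)$ distribution function and $q_{k,p}(w)=\min\{s:H_{k,p}(s)\ge w\}$. For $k\ge1$ define

$$\begin{aligned}J_p(k,s,1)&=\big(H_{k,p}(s-1),\ H_{k-1,p}(s-1)\big],\\ J_p(k,s,0)&=\big(H_{k-1,p}(s-1),\ H_{k,p}(s)\big],\end{aligned} \tag{4}$$

and let $J_p(0,0,0)=(0,1]$.

**Definition 1.** *Given the data, the pivots $W_v$ are drawn independently, with $W_v$ uniform on $J_{p_v}(N_v,S_v,E_v)$.*

The two intervals in (4) partition $(H_{k,p}(s-1),H_{k,p}(s)]$. Thus $W_v$ is a randomized binomial $p$-value in which the last observation helps to break the tie, and

$$H_{N_v,p_v}(S_v-1)<W_v\le H_{N_v,p_v}(S_v),\qquad\text{that is,}\quad S_v=q_{N_v,p_v}(W_v). \tag{5}$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Let $\operatorname{sgn}(u)=1$ for $u>0$ and $-1$ otherwise. An order statistic is $-\infty$ if its index is below 1, and $+\infty$ if its index exceeds the sample size.

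# 3 Main results

**Condition 1** (Markov structure). *Each $U_i$ is uniform and independent of $(X_1,U_1,\dots,U_{i-1},X_i)$. For a kernel $Q$ that does not depend on $i$,*

$$\mathbb P(X_{i+1}=y\mid X_1,U_1,\dots,X_i,U_i)=Q(X_i,U_i;y).$$

**Condition 2** (Monotone sampling). *Let $O_t=(\#\{i\le t:X_i=x\})_{x\in\mathcal S}$. There is a set $\mathcal M$ of count vectors, closed under increasing any coordinate and not containing $0$, such that*

$$\tau=\min\{t\ge0:O_{t+1}\in\mathcal M\}<\infty\quad\text{almost surely}.$$

Every time-homogeneous chain on $\mathcal S$ can be realized as in Condition 1. Condition 2 covers a fixed sample size $\tau=n$, as well as hitting times and cover times when these are finite.

### 3.1 Exact independence

**Theorem 1.** *Under Conditions 1 and 2, for any splitting trees, the pivots $W_v$ of all nodes at all states are independent and uniformly distributed on $(0,1)$.*

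By (5), the randomization can be dropped at the usual cost of discreteness.

**Corollary 1.** *Under Conditions 1 and 2, for any nonrandom $a_x\in[0,1/2)$,*

$$\mathbb P\big\{H_{N_x,p_x}(S_x)>a_x\text{ and }H_{N_x,p_x}(S_x-1)<1-a_x\text{ for all }x\big\}\ge\prod_{x}(1-2a_x). \tag{6}$$

For example, let $p_x\in(0,1)$ be the probability of moving from $x$ into a set $D_x$. Realize the chain so that this move occurs exactly when $U_i\le p_x$. Then (6) says that the Clopper–Pearson intervals for the $p_x$, computed from one trajectory, have the same simultaneous guarantee as for independent samples of fixed sizes.

The statement is unconditional. The pivots are in general not independent of the visit counts.

**Remark 1.** The results extend to regenerations of a process on any space. Suppose there are random times $1\le T_1<T_2<\cdots$, possibly finite in number, with labels $j_r\in\mathcal S$ and marks $U_r$. Assume that $U_r$ is uniform given the earlier marks and the times and labels up to $r$. Assume also that, given these and $U_r$, the law of $(T_{r+1}-T_r,j_{r+1})$ depends only on $(j_r,U_r)$.

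Put $T_0=0$, and take the state at time $i\in(T_{r-1},T_r]$ to be $(j_r,T_r-i)$. Use an absorbing state after the last regeneration, and dummy uniform marks at the other times. Condition 1 then holds, so our results apply to the marks with $T_r\le n$, grouped by label. ◇

### 3.2 A Hungarian construction with absolute constants

Define the empirical process at state $x$ by

$$R_x(u)=\sum_{i\le\tau}\mathbf 1_{X_i=x}(\mathbf 1_{U_i\le u}-u),\qquad0\le u\le1.$$

**Theorem 2.** *Under Conditions 1 and 2, on an enlarged probability space there are iid pairs $(B_x,\zeta_x)$, $x\in\mathcal S$, such that $B_x$ is a Brownian bridge, $\mathbb Ee^{\zeta_x/4}\le C$, and almost surely*

$$\sup_{0\le u\le1}\big|R_x(u)-N_x^{1/2}B_x(u)\big|\le C\{\log(N_x+1)+\zeta_x\}\quad\text{for all }x\in\mathcal S. \tag{7}$$

*Here $C$ is an absolute constant.*

For a chain with one state this is the theorem of Komlós, Major and Tusnády (1975), whose logarithmic order is optimal. Theorem 2 gives the same order at all states of all chains. For signs there is an explicit version.

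**Corollary 2.** *Assume Conditions 1 and 2, and let $p_x=1/2$. The variables $G_x=\Phi^{-1}(W_x)$ are iid standard normal, and*

$$|2S_x-N_x-N_x^{1/2}G_x|\le2+G_x^2/4\quad\text{for all }x. \tag{8}$$

*Consequently, for any fixed set $\mathcal A$ of $m\ge1$ states and any $\lambda\ge1$, with $0/0=0$ and an absolute constant $C$,*

$$\sup_{z\ge0}\Big|\mathbb P\Big(\max_{x\in\mathcal A}\frac{|2S_x-N_x|}{N_x^{1/2}}\le z\Big)-\{2\Phi(z)-1\}^m\Big|\le\frac{C\log^{3/2}(2m)}{\lambda^{1/2}}+\mathbb P\Big(\min_{x\in\mathcal A}N_x<\lambda\Big). \tag{9}$$

### 3.3 Gaussian representation for $\hat\mu_b$

We return to the real-valued model (1) and (3), with $X_1$ independent of the innovations.

**Condition 3** (Regularity conditions).

*(i) The functions $\mu$ and $\sigma$ are measurable, and $\sigma\ge\sigma_0>0$.*

*(ii) The innovations have median zero and a positive density $f_\varepsilon$. The function $\log f_\varepsilon$ has a finite Lipschitz constant $\Lambda(e)$ on each interval $[e-1,e+1]$, and $\mathbb E\exp\{c_0\Lambda(\varepsilon_1)\}<\infty$ for some $c_0>0$.*

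*(iii) The kernel $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.*

Part (ii) holds for normal, Laplace, Student and symmetric stable innovations. Put $L_n(x)=\sum_{i=1}^nK_b(x-X_i)$.

**Theorem 3.** *Assume (1), (3) and Condition 3. Let $\mathcal T\subset[-n,n]$ be a nonrandom set, possibly empty, on whose $b$-neighborhood $\mu'$, $\mu''$, $\sigma$ and $\sigma'$ exist and are bounded in absolute value by $c_1$. There are $c,C>0$, depending only on $f_\varepsilon,K,\sigma_0,c_1$, with the following property.*

*For $n\ge3$ and $1/n\le b\le c/\log n$, an enlarged probability space carries a two-sided Brownian motion $\mathbb B$ such that, with $Z(t)=\int K(t-u)\,d\mathbb B(u)$, the following hold with probability at least $1-C/n$.*

*(i) For all $|x|\le n$,*

$$\Big|\sum_{i=1}^nK_b(x-X_i)\operatorname{sgn}(\varepsilon_i)-L_n(x)^{1/2}Z(x/b)\Big|\le C\big[1+\{bL_n(x)\}^{1/2}\big]\log n.$$

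*(ii) For all $x\in\mathcal T$ with $L_n(x)\ge C\log n$,*

$$\Big|\hat\mu_b(x)-\mu(x)-\frac{\sigma(x)Z(x/b)}{2f_\varepsilon(0)L_n(x)^{1/2}}\Big|\le Cr_n(x),$$

*where*

$$r_n(x)=\Big[\frac{\log n}{L_n(x)}\Big]^{3/4}+\Big[\frac b{L_n(x)}\Big]^{1/2}\log n+b^2\log n.$$

The law of the stationary process $Z$ depends only on $K$. The same constants serve for ergodic, null recurrent and transient models, and $\mu$ and $\sigma$ may change with $n$.

In the setting of Zhao and Wu (2006), $L_n(x)$ has order $nb$, and the first term of $r_n$ is the term $[\log n/(nb)]^{3/4}$ of their Theorem 3. They also identify the bias through the stationary density. Such a density need not exist here, and we only bound the bias.

# 4 Examples

## 4.1 Qualitative threshold models

Partition $\mathbb R$ into countably many Borel sets, and let $X_i$ list the sets containing $Y_{i-1},\dots,Y_{i-d}$. Then (1) is a qualitative threshold ARCH model of order $d$ (Gouriéroux and Monfort, 1992). The initial values are arbitrary but independent of the innovations. Let $Y_{x,(1)}\le\dots\le Y_{x,(N_x)}$ be the responses with $X_i=x$ and $i\le n$.

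**Proposition 1.** *Let $\sigma>0$, and let $F_\varepsilon$ be continuous with $F_\varepsilon(0)=1/2$. For nonrandom $a_x\in[0,1/2)$ put $k_x=\min\{s:H_{N_x,1/2}(s)>a_x\}$. Then, for every $n$,*

$$\mathbb P\big\{Y_{x,(k_x)}\le\mu(x)\le Y_{x,(N_x+1-k_x)}\text{ for all }x\big\}\ge\prod_x(1-2a_x).$$

*Proof.* Condition 1 holds with $U_i=F_\varepsilon(\varepsilon_i)$. With $p_x=1/2$, $S_x$ almost surely counts the responses at $x$ that do not exceed $\mu(x)$. The event in (6) is $k_x\le S_x\le N_x-k_x$ for all $x$. ◇

The scale can be treated as well if $\mathbb P(|\varepsilon_1|\le1)=1/2$. Applying the argument to $|\varepsilon_i|$ places $\sigma(x)$ between the same order statistics of the $|Y_i-\mu(x)|$. Now replace $\mu(x)$ by any point of its interval, and widen both limits by the length of that interval. The two bands have joint coverage at least $2\prod_x(1-2a_x)-1$.

## 4.2 Nonlinear AR models with smooth drift

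Let $X_{i+1}=Y_i$ be a time-homogeneous real Markov chain with kernel $P$, and let $\mu(x)$ be a median of $P(x,\cdot)$. Suppose that disjoint intervals $A_1,\dots,A_m$ and probability measures $\nu_j$ satisfy

$$P(x,\cdot)\ge(1-\eta)\nu_j(\cdot),\qquad x\in A_j, \tag{10}$$

with a known $\eta\in[0,1/2)$. Nothing is assumed outside these intervals.

In model (1), suppose $f_\varepsilon$ is continuously differentiable, and so are $\mu$ and $\sigma>0$ on each $A_j$. The transition density $g$ obeys $\inf_{x\in A_j}g(x,y)\ge g(x_0,y)-\int_{A_j}|\partial_xg(x,y)|dx$ for $x_0\in A_j$. Integrating over $y$ shows that (10) holds whenever

$$\eta\ge\max_j\int_{A_j}\frac{|\mu'(x)|\int|f_\varepsilon'(e)|de+|\sigma'(x)|\int|f_\varepsilon(e)+ef_\varepsilon'(e)|de}{\sigma(x)}\,dx.$$

When the integrand is bounded, $\eta$ can be taken of the order of the window length. Let $Y_{j,(k)}$ be the order statistics of the $N_j$ responses with $X_i\in A_j$ and $i\le n$.

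**Proposition 2.** *Assume (10). Let $p=1/(2-2\eta)$, $a\in(0,1)$, $t>0$ and $k_j=q_{N_j,p}(1-a)+\lfloor2\eta N_j+t\rfloor$. Then, for every $n$,*

$$\mathbb P\big\{Y_{j,(N_j-k_j)}\le\mu(x)\le Y_{j,(k_j+1)}\text{ for all }x\in A_j,\ j\le m\big\}\ge2(1-a)^m-1-me^{-t}.$$

*Proof.* Split the chain as in Nummelin (1978). At a visit to $A_j$, with probability $1-\eta$ let $Y_i$ be the $U_i$-quantile of $\nu_j$. Otherwise draw $Y_i$ from the residual law. Remark 1 applies to the visits of the first kind.

Let $\bar\mu_j=\sup_{A_j}\mu$. By (10), $\nu_j((-\infty,\bar\mu_j))\le p$. So at a visit of the first kind, $Y_i<\bar\mu_j$ forces $U_i\le p$. Since $q_{k,p}(w)$ increases in $k$ and $w$, Theorem 1 and (5) show that, with probability at least $(1-a)^m$, this happens at most $q_{N_j,p}(1-a)$ times for every $j$. The marks $1-U_i$ give the same bound for responses above $\inf_{A_j}\mu$.

Let $D_k$ count the visits of the second kind among the first $k$ visits to $A_j$. Then $\exp(D_k-2\eta k)$ is a supermartingale, so $D_k\le2\eta k+t$ for all $k$ with probability at least $1-e^{-t}$. On all these events, at most $k_j$ responses lie below $\bar\mu_j$, and at most $k_j$ lie above $\inf_{A_j}\mu$. ◇

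## 4.3 What cannot be relaxed

*Time homogeneity.* Start at state 0. From 0 move to 1 if $U_i\le1/2$, and to 2 otherwise. From 1 and 2 return to 0, except that a chain at state 1 at time 2 is absorbed. For $n=7$, the $p$-value $1-H_{N_0,1/2}(S_0-1)$ is at most $1/2$ with probability $1/2+1/16$. The conclusion of Theorem 1 would bound this probability by $1/2$.

*Pooling.* Adding time to the state makes the preceding chain homogeneous. So exactness can fail when different states are pooled.

*Means in place of signs.* Let $\varepsilon_i=\Phi^{-1}(U_i)$ and $n=2$. Let the chain leave its initial state for good at the first positive innovation. The standardized mean at that state is $\varepsilon_1$ if $\varepsilon_1>0$, and $(\varepsilon_1+\varepsilon_2)/\sqrt2$ otherwise. It exceeds any $z\ge0$ with probability greater than $1-\Phi(z)$. Thus least squares does not share the exactness, even with normal innovations.

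*Monotone sampling.* For a single coin there is a converse to Theorem 1. Call a rule monotone if it stops when the pair (successes, failures) first enters an increasing set.

**Proposition 3.** *Let $\tau\ge1$ be a bounded stopping time for Bernoulli$(p)$ trials. Its pivot is uniform for every $p$ if and only if there is a mixture of monotone rules, chosen independently of the trials, that gives $(N,S,E)$ the same law for every $p$.*

*Proof.* Sufficiency follows from Theorem 1, with two extra states recording successes and failures.

For necessity, let $\omega(k,s,e)$ be the fraction of the sequences with summary $(k,s,e)$ on which $\tau=k$. By Lemma 2 below, the pivot has density $\sum\omega(k,s,e)\mathbf 1_{J_p(k,s,e)}$. The polynomials $p\mapsto H_{k,p}(s)$, $0\le s<k$, are distinct. Choose $p$ at which the finitely many relevant ones take distinct values. Since the density equals one, $\omega$ is a unit flow from 0 to 1 in the acyclic graph whose edges are the intervals $J_p(k,s,e)$. Hence $\omega$ is a convex combination of paths.

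In the lattice of (successes, failures), identify $(k,s,e)$ with the last step taken. Attach the value $H_{k,p}(s)$ to the unit square with lower left corner $(s,k-s-1)$. By (4), passing from the left end of $J_p(k,s,e)$ to its right end crosses that step downward or rightward. Each path is therefore a staircase, and the steps it crosses are exactly those entering an increasing set. The corresponding monotone rule has $\omega=1$ on these steps and $\omega=0$ elsewhere. ◇

# 5 Proofs

Let $\mathcal V$ be countable. Give each $v\in\mathcal V$ a stack of arrows $\rho_v(1),\rho_v(2),\ldots\in\mathcal V$. The *stack walk* starts at a vertex $o$ and, on its $i$th visit to $v$, moves to $\rho_v(i)$.

The following lemma is classical (van Aardenne-Ehrenfest and de Bruijn, 1951). We include its proof.

**Lemma 1.** *Let $z\in\mathcal V$, and let $k_v\ge0$ be integers with finite sum. The first $\sum_vk_v$ steps of the walk use exactly $k_v$ arrows at each $v$ and end at $z$ if and only if the following hold.*

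*(a) For every $v$, $\ \mathbf 1_{v=o}+\#\{(u,i):i\le k_u,\ \rho_u(i)=v\}=k_v+\mathbf 1_{v=z}$.*

*(b) From every $v\ne z$ with $k_v>0$, repeated application of $u\mapsto\rho_u(k_u)$ leads to $z$.*

*Proof.* For necessity, (a) counts the visits to $v$ in two ways. The last exit from $v$ leads to $z$ or to a vertex with a later last exit, which gives (b).

For sufficiency, call the first $k_v$ arrows at $v$ *listed*. Run the walk until it stands at a vertex $v$ whose listed arrows have all been used. It has then visited $v$ exactly $k_v+1$ times. By (a), $v=z$, and every listed arrow into $z$ has been used.

Call a vertex *saturated* if every listed arrow into it has been used. Suppose the last listed arrow of $u\ne z$ points to a saturated vertex. That arrow has been used, so all $k_u$ listed arrows at $u$ have been used. Thus $u$ has been visited $k_u$ times, and it is saturated by (a). Induction along the paths in (b) shows that all listed arrows have been used. ◇

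A sequence of bits *matches* $(k,s,e)$ if its first $k$ bits sum to $s$ and its $k$th bit is $e$. Every sequence matches $(0,0,0)$.

**Lemma 2.** *(i) An iid Bernoulli$(p)$ sequence matches $(k,s,e)$ with probability $|J_p(k,s,e)|$.*

*(ii) For $w\in(0,1]$, the numbers $q_{k,p}(w)-q_{k-1,p}(w)$, $k\ge1$, are bits. They match $(k,s,e)$ if and only if $w\in J_p(k,s,e)$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, drop the subscript $p$ and let $h$ be the binomial$(k-1,p)$ mass function. Conditioning on the last trial gives

$$H_{k-1}(s-1)-H_k(s-1)=p\,h(s-1),\qquad H_k(s)-H_{k-1}(s-1)=(1-p)h(s).$$

This proves (i). It also gives

$$H_{k-1}(s-2)\le H_k(s-1)\le H_{k-1}(s-1)\le H_k(s)\le H_{k-1}(s).$$

The set $\{w:q_k(w)=s\}$ is the union of the two intervals in (4). By these inequalities, $q_{k-1}$ equals $s-1$ on the first and $s$ on the second. This proves (ii). ◇

*Proof of Theorem 1.* Independence concerns finite subfamilies, and the pivot of a node does not depend on which other intervals are cut. So we may assume that there are finitely many nodes in all. Call $(x,I)$ a *leaf* if $I$ belongs to the tree of $x$ and is not cut. A root may be a leaf.

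*Step 1: the chain as a stack walk.* Let $\mathcal V$ consist of all nodes and leaves. At a node $v$ put iid Bernoulli$(p_v)$ bits, where 1 points to the left part and 0 to the right part. At a leaf $(x,I)$ put iid arrows, pointing to the root of $y$ with probability $|I|^{-1}\int_IQ(x,u;y)du$. Take the stacks independent of each other and of $X_1$, and start at the root of $X_1$.

Each step uses an arrow that has not been examined before. By Condition 1, the successive leaves visited therefore have the same joint law as the leaves containing the $(X_i,U_i)$. Stop the walk when it arrives at the root of $X_{\tau+1}$, after $\tau$ passages through leaves.

The *record* of the stopped walk consists of its final vertex $z$, the number $k_v$ of arrows used at each vertex, and the sum $s_v$ and last value $e_v$ of the bits used at each node. At a node, $(k_v,s_v,e_v)=(N_v,S_v,E_v)$. There are countably many possible records.

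*Step 2: which records occur.* Condition on $X_1$ and on all the leaf stacks. Properties (a) and (b) of Lemma 1 involve the bits only through the triples $(k_v,s_v,e_v)$. They are therefore properties of the record.

Call a record *admissible* if:

- it satisfies (a) and (b), and $z$ is a root;
- the vector of the $k_v$ at the roots lies outside $\mathcal M$;
- this vector lies in $\mathcal M$ after its $z$-coordinate is raised by one.

For every choice of the bit sequences, random or not, we have

$$\text{the walk stops with record }\mathbf r\iff\mathbf r\text{ is admissible and the bits at every node match }\mathbf r. \tag{11}$$

The forward implication follows from Lemma 1 and the definition of $\tau$. Conversely, Lemma 1 shows that after $\sum_vk_v$ steps the walk is at $z$ with the prescribed counts. Its occupation vector has just entered $\mathcal M$. Since $\mathcal M$ is increasing, it cannot have entered earlier.

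*Step 3: the boxes tile the cube.* Associate with $\mathbf r$ the box $J(\mathbf r)=\prod_vJ_{p_v}(k_v,s_v,e_v)$, the product being over nodes. By (11) and Lemma 2(i), an admissible record has conditional probability equal to the volume of its box. Given the record, the vector of pivots is uniform on that box. Its conditional density is therefore

$$w\longmapsto\#\{\mathbf r\text{ admissible}:w\in J(\mathbf r)\}. \tag{12}$$

Fix $w$, and place at each node $v$ the deterministic bits $q_{k,p_v}(w_v)-q_{k-1,p_v}(w_v)$, $k\ge1$. By Lemma 2(ii), these bits match $\mathbf r$ exactly when $w\in J(\mathbf r)$. By (11), every record counted in (12) is the record of this one deterministic walk. So (12) is at most one.

Because $\tau<\infty$ almost surely, (12) integrates to one over the unit cube for almost every value of the conditioning variables. Hence it equals one almost everywhere. ◇

For the next two proofs we use Tusnády's inequalities (Bretagnolle and Massart, 1989). If $G$ is standard normal and $S=q_{k,1/2}(\Phi(G))$, then

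$$|S-k/2|\le1+k^{1/2}|G|/2,\qquad|S-k/2-k^{1/2}G/2|\le1+G^2/8. \tag{13}$$

They hold pathwise for every $k$, and hence also for a random $k$ that depends on $G$.

*Proof of Theorem 2.* We apply the dyadic scheme of Komlós, Major and Tusnády (1975) to the pivots. Cut every dyadic interval at its midpoint, at every state. By Theorem 1, the variables $G_{x,I}=\Phi^{-1}(W_{(x,I)})$ are iid standard normal.

Fix $x$ and omit it from the notation. Let $h_I$ be the tent function supported on $I$ with height one. Then

$$B=\tfrac12\sum_I|I|^{1/2}G_Ih_I$$

is the Lévy–Ciesielski series of a Brownian bridge. The linear interpolant of $R$ on the grid of mesh $2^{-D}$ is $\sum(S_I-N_I/2)h_I$, summed over intervals of depth less than $D$.

There is nothing to prove if $N=0$. Otherwise take $D=\lceil\log_2N\rceil$. For $u\in(0,1]$, let $I_0\supset\dots\supset I_D$ be the dyadic intervals containing $u$, and index their counts and normal variables by depth. Put

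$$d_l=|N_l^{1/2}-(N2^{-l})^{1/2}|,\qquad\Sigma=\sum_{l<D}(1+G_l^2).$$

By (5) and the first inequality in (13), $|N_{l+1}^{1/2}-(N_l/2)^{1/2}|\le\sqrt2+|G_l|/\sqrt2$. Hence

$$d_0=0,\qquad d_{l+1}\le d_l/\sqrt2+\sqrt2+|G_l|/\sqrt2,$$

and Minkowski's inequality gives $\sum_{l\le D}d_l^2\le C\Sigma$. By the second inequality in (13),

$$\big|S_l-N_l/2-(N2^{-l})^{1/2}G_l/2\big|\le1+G_l^2/8+d_l|G_l|/2.$$

So the interpolants of $R$ and $N^{1/2}B$ differ at $u$ by at most $C\Sigma$.

On $I_D$, the process $R$ differs from its interpolant by at most $N_D\le2d_D^2+2$. Let $|I|^{1/2}\beta_I$ be the largest distance between $B$ and its chord on $I$. Since $N2^{-D}\le1$, the process $N^{1/2}B$ differs from its interpolant on $I_D$ by at most $\beta_{I_D}$. Thus (7) holds with

$$\zeta=\sup_I\Big\{\beta_I+\sum_{I^*\supsetneq I}G_{I^*}^2-8\operatorname{depth}(I)\Big\}.$$

Each $\beta_I$ has the law of $\sup|B|$ and is independent of the $G_{I^*}$ with $I^*\supsetneq I$. Since $\mathbb Ee^{G^2/4}=\sqrt2$,

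$$\mathbb Ee^{\zeta/4}\le C\sum_{D\ge0}2^{3D/2}e^{-2D}<\infty.$$

Finally, $(B_x,\zeta_x)$ is a fixed function of $(G_{x,I})_I$, so these pairs are iid. ◇

*Proof of Corollary 2.* Theorem 1, (5) and (13) give (8). For (9) we may assume $\epsilon=2\lambda^{-1/2}\le1$. Let $M=\max_{x\in\mathcal A}|G_x|$. When all $N_x\ge\lambda$, the maximum in (9) is within $\epsilon(1+M^2)$ of $M$. It suffices to bound $\mathbb P\{|M-z|\le\epsilon(1+M^2)\}$.

The density of $M$ at $t\ge0$ is at most

$$\min\Big\{2m\phi(t),\ \frac{\phi(t)}{1-\Phi(t)}\Big\}\le\frac{C\log^{3/2}(2m)}{1+t^2}.$$

Integrate $(1+t^2)^{-1}$ over $\{t\ge0:|t-z|\le\epsilon(1+t^2)\}$. The range $t>1/(4\epsilon)$ contributes at most $4\epsilon$. On the rest, $|t-z|\le1+t/4$, so $1+t^2$ and $1+z^2$ are comparable and the contribution is at most $C\epsilon$. ◇

*Proof of Theorem 3.* Write $\ell=\log n$, $K_i=K_b(x-X_i)$ and $\xi_i=\operatorname{sgn}(\varepsilon_i)$. Implied constants depend only on $f_\varepsilon,K,\sigma_0,c_1$.

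For martingale differences $|d_i|\le1$ with total conditional variance $V$, Freedman (1975) proved that $\mathbb P(\sum d_i\ge t,\ V\le v)\le\exp\{-t^2/(2v+2t)\}$. A union bound over integer values of $v$ shows that, for at most $n$ bounded differences,

$$\Big|\sum d_i\Big|\le C\{(V\ell)^{1/2}+\ell\} \tag{14}$$

with probability at least $1-n^{-6}$. We shall use (14) for $O(n^4)$ martingales.

*Step 1: regeneration on entering a cell.* In both cases of (3), $X_{i+1}=a(X_i)+\sigma(X_i)\varepsilon_i$ with $a$ measurable. Let $g(x,y)$ be the transition density and $A_j=[jb,(j+1)b)$. Generate $X_{i+1}$ from $X_i$ as follows.

1. Draw $\varepsilon_i'$ from $f_\varepsilon$, and find the cell $A_j$ containing $a(X_i)+\sigma(X_i)\varepsilon_i'$.
2. Set $\delta_{i+1}=1$ with probability $b\inf_{A_j}g(X_i,\cdot)/\int_{A_j}g(X_i,y)dy$, and $\delta_{i+1}=0$ otherwise.
3. If $\delta_{i+1}=1$, draw $X_{i+1}$ uniformly from $A_j$. Otherwise use the density on $A_j$ proportional to $g(X_i,\cdot)-\inf_{A_j}g(X_i,\cdot)$.

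This gives the correct law of the chain, so the auxiliary variables can be placed on an enlargement of the original space. Also $|\varepsilon_i-\varepsilon_i'|\le b/\sigma_0$. Put $\delta_1=0$ and $\xi_i'=\operatorname{sgn}(\varepsilon_i')$.

To each time $i$ with $\delta_i=1$ attach the label $j$ of the cell of $X_i$ and the mark

$$U_i=(V_i+\mathbf 1_{\varepsilon_i'\le0})/2,\qquad V_i=X_i/b-j.$$

These satisfy Remark 1. Let $N_j$ count the times $i\le n$ with $X_i\in A_j$, and let $M_j$ count those with $\delta_i=1$ as well. Theorem 2 supplies independent bridges $B_j$. By their covariances, the processes

$$\mathbb B_j(v)=B_j(v/2)-B_j((1+v)/2)+B_j(1/2),\qquad0\le v\le1,$$

are standard Brownian motions. Define $\mathbb B$ by $\mathbb B(0)=0$ and $\mathbb B(j+v)-\mathbb B(j)=\mathbb B_j(v)$.

Outside an event of probability $C/n$, we have $\zeta_j\le C\ell$ and $\sup|B_j|\le C\ell^{1/2}$ for all $|j|\le n^2+3$, and $\Lambda(\varepsilon_i')\le C\ell$ for all $i\le n$. We work off that event. By (7), uniformly in these $j$ and in $v\in[0,1]$,

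$$\begin{aligned}\sum_{i\le n:X_i\in A_j}\delta_i\xi_i'\mathbf 1_{V_i\le v}&=M_j^{1/2}\mathbb B_j(v)+O(\ell),\\ \sum_{i\le n:X_i\in A_j}\delta_i\mathbf 1_{V_i\le v}&=M_jv+O\{(M_j\ell)^{1/2}+\ell\}.\end{aligned} \tag{15}$$

*Step 2: the design is locally uniform.* On the union of the cell of $X_{i+1}$ and either neighbor, $\log g(X_i,\cdot)$ oscillates by at most $\eta=Cb\ell$. This is small when $c$ is small. At each entry into $A_j$, the conditional probability that $\delta_{i+1}=0$ is therefore at most $\eta$. By (14),

$$N_j-M_j\le C(\eta N_j+\ell). \tag{16}$$

Next use a filtration that first reveals whether $X_{i+1}\in A_j\cup A_{j+1}$. At each such entry, the conditional probability of $A_j$ is within $\eta$ of $1/2$. So (14) gives

$$|N_j-N_{j+1}|\le C\big[\eta(N_j+N_{j+1})+\{(N_j+N_{j+1})\ell\}^{1/2}+\ell\big].$$

For $x\in A_j$ put $N=N_{j-1}+N_j+N_{j+1}$ and $\Delta=\eta N+(N\ell)^{1/2}+\ell$. Then $M_k=N/3+O(\Delta)$ for $|k-j|\le1$. Integrate the second line of (15) by parts against $K(u)$ and $uK(u)$, where $u=x/b-k-v$, and use (16). This yields

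$$L_n(x)=N/3+O(\Delta),\qquad\sum_iK_i(X_i-x)=O(b\Delta). \tag{17}$$

For small $c$ it follows that $N\le C\bar L$, where $\bar L=L_n(x)+\ell$. Considering $N\ge\ell$ and $N<\ell$ separately, we also get

$$|M_k^{1/2}-L_n(x)^{1/2}|\le C(\eta N^{1/2}+\ell^{1/2}),\qquad|k-j|\le1. \tag{18}$$

*Step 3: proof of (i).* Given everything generated up to and including $X_i$, the variable $\xi_i-\delta_i\xi_i'$ has mean zero. Its variance is at most $1-\delta_i+Cb$, because $\xi_i\ne\xi_i'$ forces $|\varepsilon_i'|\le b/\sigma_0$. By (14) and (16),

$$\sum_iK_i(\xi_i-\delta_i\xi_i')=O\{(\eta N\ell)^{1/2}+\ell\}$$

at the $O(n^3)$ relevant points $x$ of $(b/n)\mathbb Z$. Moving $x$ by at most $b/n$ within its cell changes the sum by $O(1)$. So the bound holds for all $|x|\le n$.

Integration by parts in the first line of (15) gives

$$\sum_iK_i\delta_i\xi_i'=\sum_{|k-j|\le1}M_k^{1/2}\int_0^1K(x/b-k-v)\,d\mathbb B_k(v)+O(\ell).$$

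Each integral is $O(\ell^{1/2})$, and the three add up to $Z(x/b)$. By (18),

$$\sum_iK_i\xi_i=L_n(x)^{1/2}Z(x/b)+O\{(\eta\bar L\ell)^{1/2}+\ell\}.$$

Since $\eta=Cb\ell\le1$, this proves (i).

*Step 4: proof of (ii).* Let $\Psi_x(y)=\sum_iK_i\operatorname{sgn}(Y_i-y)$. For $x\in\mathcal T$, $|t|\le1$ and $K_i\ne0$, put

$$u_i=\frac{t+\mu(x)-\mu(X_i)}{\sigma(X_i)}=\frac{t-\mu'(x)(X_i-x)}{\sigma(x)}+O(t^2+b^2).$$

The variable $\operatorname{sgn}(\varepsilon_i-u_i)-\xi_i$ has conditional mean $-2f_\varepsilon(0)u_i+O(u_i^2)$ and conditional variance $O(|u_i|)$. By (14) and (17),

$$\begin{aligned}\Psi_x(\mu(x)+t)={}&\sum_iK_i\xi_i-\frac{2f_\varepsilon(0)L_n(x)}{\sigma(x)}\,t\\ &+O\big[\bar L(t^2+b^2\ell)+\{\bar L(|t|+b)\ell\}^{1/2}+\ell\big]\end{aligned} \tag{19}$$

for $t\in n^{-1}\mathbb Z\cap[-1,1]$ and $x$ in a $(b/n)$-net of $\mathcal T$.

Moving $x$ by at most $b/n$ changes $\Psi_x(y)$, $\sum K_i\xi_i$ and $L_n(x)$ by $O(1)$. It changes $\mu(x)$ and $\sigma(x)$ by $O(1/n)$. Since $\Psi_x$ is monotone, (19) extends to all $x\in\mathcal T$ and $|t|\le1/2$.

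Now let $L_n(x)\ge C\ell$, and put

$$r=r_n(x),\qquad t_0=\frac{\sigma(x)Z(x/b)}{2f_\varepsilon(0)L_n(x)^{1/2}}.$$

Then $t_0=O[\{\ell/L_n(x)\}^{1/2}]$ and $\ell/L_n(x)\le r$. For $A\ge1$ with $|t_0|+Ar\le1/2$, part (i) and (19) give

$$\frac{\Psi_x(\mu(x)+t_0\pm Ar)}{L_n(x)}=\mp\frac{2f_\varepsilon(0)}{\sigma(x)}Ar+O(A^{1/2}r+A^2r^2).$$

First choose $A$ large. Then take $c$ small and the constant in $L_n(x)\ge C\ell$ large, so that $r\le A^{-2}$ and $|t_0|+Ar\le1/2$. It follows that $\Psi_x$ is positive at $\mu(x)+t_0-Ar$ and negative at $\mu(x)+t_0+Ar$. The right derivative of the convex criterion in (2) is $-\Psi_x$. Every minimizer therefore lies between these two points, which proves (ii). ◇

REFERENCES

van Aardenne-Ehrenfest, T. and de Bruijn, N.G. (1951) Circuits and trees in oriented linear graphs. *Simon Stevin* **28** 203–217.

Anderson, T.W. and Goodman, L.A. (1957) Statistical inference about Markov chains. *Ann. Math. Statist.* **28** 89–110.

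Besag, J. and Mondal, D. (2013) Exact goodness-of-fit tests for Markov chains. *Biometrics* **69** 488–496.

Billingsley, P. (1961) Statistical methods in Markov chains. *Ann. Math. Statist.* **32** 12–40.

Bretagnolle, J. and Massart, P. (1989) Hungarian constructions from the nonasymptotic viewpoint. *Ann. Probab.* **17** 239–256.

Campbell, B. and Dufour, J.-M. (1995) Exact nonparametric orthogonality and random walk tests. *Rev. Econ. Statist.* **77** 1–16.

Choi, K. and Ciolek, G. (2025) Wild regenerative block bootstrap for Harris recurrent Markov chains. arXiv:2510.17648.

Dawson, R. and Good, I.J. (1957) Exact Markov probabilities from oriented linear graphs. *Ann. Math. Statist.* **28** 946–956.

Delattre, S. and Gaïffas, S. (2011) Nonparametric regression with martingale increment errors. *Stochastic Process. Appl.* **121** 2899–2924.

Duffy, J.A. (2017) Uniformly valid inference in nonparametric predictive regression. arXiv:1509.05017.

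Freedman, D.A. (1975) On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Friedrich, T. and Levine, L. (2013) Fast simulation of large-scale growth models. *Random Structures Algorithms* **42** 185–213.

Gouriéroux, C. and Monfort, A. (1992) Qualitative threshold ARCH models. *J. Econometrics* **52** 159–199.

Hsu, D., Kontorovich, A., Levin, D.A., Peres, Y., Szepesvári, C. and Wolfer, G. (2019) Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.* **29** 2439–2480.

Karlsen, H.A. and Tjøstheim, D. (2001) Nonparametric estimation in null recurrent time series. *Ann. Statist.* **29** 372–416.

Komlós, J., Major, P. and Tusnády, G. (1975) An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

Li, D., Liu, W., Wang, Q. and Wu, W.B. (2017) Simultaneous confidence bands in nonlinear regression models with nonstationarity. *Statist. Sinica* **27** 1385–1400.

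Liu, W. and Wu, W.B. (2010) Simultaneous nonparametric inference of time series. *Ann. Statist.* **38** 2388–2421.

Merlevède, F. and Rio, E. (2015) Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electron. J. Probab.* **20**, no. 14.

Neumann, M.H. and Kreiss, J.-P. (1998) Regression-type inference in nonparametric autoregression. *Ann. Statist.* **26** 1570–1613.

Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** 309–318.

Whittle, P. (1955) Some distribution and moment formulae for the Markov chain. *J. R. Stat. Soc. Ser. B* **17** 235–242.

Wu, W., Le, D., Kuchibhotla, A.K. and Rinaldo, A. (2026) Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.

Zhao, Z. and Wu, W.B. (2006) Kernel quantile regression for nonlinear stochastic models. Technical Report 572, Department of Statistics, The University of Chicago.

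Zhao, Z. and Wu, W.B. (2008) Confidence bands in nonparametric time series regression. *Ann. Statist.* **36** 1854–1878.
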